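\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,tcolorbox}
\usepackage[margin=1.2in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\lrgd}{\textnormal{\texttt{LRGD}}}
\newcommand{\gd}{\textnormal{\texttt{GD}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gr}{\nabla}
\newcommand{\grhat}{\hat{\nabla}}

\title{\textbf{An Elementary Analysis of Gradient Descent\\ for Low-Rank Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Gradient Descent ({\lrgd}) minimizes a function of $p$ variables by moving only within the span of $r$ sampled gradients. Cosson, Jadbabaie, Makur, Reisizadeh and Shah proved that on exactly or approximately rank-$r$ functions it needs $\mathcal{O}(r\log(1/\epsilon)+rp)$ directional derivatives in the strongly convex setting and $\mathcal{O}(r/\epsilon^2+rp)$ in the non-convex setting. Their proof combines Weyl's inequality, Wedin's $\sin\Theta$ theorem and an analysis of gradient descent with errors. We derive all four of their guarantees from a dimension count and Pythagoras' theorem, followed by the usual argument for exact gradient descent. The proof quotes no perturbation theorem. In the approximate case it also gives smaller constants, allows the stepsize $1/L$, and replaces a factor $r$ in the hypothesis by $\sqrt r$.
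\end{abstract}

\section{Introduction}

When derivatives are paid for one direction at a time, a step of Gradient Descent ({\gd}) on $f:\R^p\to\R$ costs $p$ queries. Most of these queries are wasted if the gradients of $f$ stay near a subspace $H$ of dimension $r\ll p$. The \emph{Low-Rank Gradient Descent} ({\lrgd}) method of Cosson et al.\ \cite{CJMRS} therefore computes $r$ full gradients once and projects every later gradient onto their span $S$, at a cost of $r$ queries per step. The main result of \cite{CJMRS}, stated in four cases as Theorems 3.1--3.4, is that {\lrgd} keeps the iteration bounds of {\gd} up to constant factors.

For approximately low-rank functions, the proof in \cite{CJMRS} has two stages. The first compares the singular value decompositions of two matrices, using Weyl's inequality to control a rank and Wedin's theorem to bound the distance between $S$ and $H$. The second treats {\lrgd} as {\gd} with a multiplicative and an additive error, and carries both errors through the iteration. The exactly low-rank cases are argued separately. This note answers the following question affirmatively.
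\begin{tcolorbox}
\begin{center}
\textit{Is there one elementary argument for all four guarantees, with no singular subspace perturbation theory and no accumulation of errors?}
\end{center}
\end{tcolorbox}

\textbf{Observation 1: Counting dimensions.} Projection from $S$ to $H$ is injective, and so it is onto. Any gradient $v$ therefore has the same $H$-component as some $x\in S$. The two vectors differ only in their components orthogonal to $H$, which are both small. Hence $v$ is close to $S$.

\textbf{Observation 2: Projected steps always descend.} The part of the gradient that {\lrgd} discards is orthogonal to its step. Progress thus depends only on the length of the part that is kept. Until the target accuracy is reached, that part has at least half of the squared length of the gradient. The whole effect of the approximation is a factor $2$ in the iteration bound.

\textbf{Main contributions.}
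\begin{enumerate}[label=\arabic*),leftmargin=*,noitemsep]
\item We prove Theorems 3.1--3.4 of \cite{CJMRS}, for the same algorithm, from two short lemmas that formalize these observations (Lemmas \ref{lem:align} and \ref{lem:descent}).
\item With no extra work, the proof gives the constants in Table \ref{tab:oc}, under a weaker hypothesis in which $\sqrt r$ replaces $r$. An example shows that this order is optimal in the non-convex setting.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & strongly convex & non-convex\\
\midrule
exact rank, \cite{CJMRS} and here & $\kappa\log(\Delta_0/\epsilon)$ & $2L\Delta_0/\epsilon^2$\\
approximate rank, \cite{CJMRS}, $\alpha=1/(8L)$ & $16\kappa\log(2\Delta_0/\epsilon)$ & $72L\Delta_0/\epsilon^2$\\
approximate rank, here, $\alpha=1/(8L)$ & $16\kappa\log(\Delta_0/\epsilon)$ & $32L\Delta_0/\epsilon^2$\\
approximate rank, here, $\alpha=1/L$ & $2\kappa\log(\Delta_0/\epsilon)$ & $4L\Delta_0/\epsilon^2$\\
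\bottomrule
\end{tabular}
\caption{Bounds on the number $T$ of iterations, before rounding up. The oracle complexity is $rT+pr$. Here $\alpha$ is the stepsize, $\kappa$ the condition number and $\Delta_0$ the initial suboptimality.}
\label{tab:oc}
\end{table}

\textbf{Related work.} The function classes, the algorithm and the rates are due to \cite{CJMRS}, and Appendix E of that paper is the only earlier proof of the approximate case known to us. The work later appeared in conference and journal form \cite{CDC,OJCS}. We have not consulted those versions, and all comparisons refer to the arXiv text. For exactly low-rank functions, the recovery of $H$ from sampled gradients is studied further in \cite{CLMO}, whose Lemma 3.2 uses the same dimension count as our exact case.

The ingredients of our proof are familiar in other settings. Observation 1 belongs to the classical geometry of two nearby subspaces, cf.\ Kato's treatment of pairs of projections \cite[Chapter I, \S6]{Kato}. It takes the place of Wedin's theorem \cite{Wedin}, whose proof can be found in \cite[Section 2.4]{CCFM}. A subspace that keeps a fixed fraction of the gradient is called \emph{well-aligned} in the literature on subspace methods, where the resulting descent estimate is standard; see \cite[Definition 2.8]{CR} and \cite[Section 2]{Men}. Absorbing an additive error into a relative one while the gradient is large is also a common device for inexact methods. The argument for linear convergence is Polyak's \cite{Polyak}, as presented by Karimi, Nutini and Schmidt \cite{KNS}, who also note that it covers strongly convex functions of a linear map. Our contribution is to show that these elementary steps suffice for {\lrgd}. Each is proved below, and no result from these references is used.

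\textbf{Outline.} Section \ref{sec:setup} recalls the model, and Section \ref{sec:results} states the algorithm and the theorems. Appendix \ref{ap:proofs} contains the proofs. Appendix \ref{ap:discussion} comments on the hypotheses and is not needed for the proofs.

\section{Formal setup and low-rank structure}\label{sec:setup}

\textbf{Notation.} Norms are Euclidean, and $\Pi_V$ is the orthogonal projection onto a subspace $V$.

\subsection{Preliminaries}

Throughout, $f:\R^p\to\R$ is differentiable, $f^*=\inf f$ is finite, $\epsilon>0$ is the target accuracy, and the following assumption is in force.

\begin{assumption}[$L$-smoothness]\label{as:smooth}
For some $L>0$ and all $\theta,\theta'$, we have $f(\theta')\le f(\theta)+\langle\gr f(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2$.
\end{assumption}

\textbf{Non-convex setting.} Here one seeks an \emph{$\epsilon$-stationary point}, meaning that $\|\gr f(\theta)\|\le\epsilon$.

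\textbf{Strongly convex setting.} Here one seeks an \emph{$\epsilon$-minimizer}, meaning that $f(\theta)-f^*\le\epsilon$. For $\mu>0$, the function $f$ is \emph{$\mu$-strongly convex} on a subspace $V$ if
\[
f(\theta')\ge f(\theta)+\langle\gr f(\theta),\theta'-\theta\rangle+\tfrac\mu2\|\theta'-\theta\|^2
\qquad\text{for all }\theta,\theta'\in V.
\]
We put $\kappa=L/\mu$. By completing the square, the right side is at least $f(\theta)-\|\gr f(\theta)\|^2/(2\mu)$. So if $\inf_V f=f^*$, and in particular if $V=\R^p$, every $\theta\in V$ satisfies the \emph{Polyak--\L{}ojasiewicz inequality}
\begin{equation}\label{eq:PL}
\|\gr f(\theta)\|^2\ge2\mu\,(f(\theta)-f^*).
\end{equation}

\textbf{Computation model.} One oracle call returns $\partial_uf(\theta)=\langle\gr f(\theta),u\rangle$ for a chosen point $\theta$ and unit vector $u$. The \emph{oracle complexity} $\mathcal{C}_{\lrgd}$ counts the calls made until an iterate has the required accuracy.

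\subsection{Exactly and approximately low-rank functions}

\begin{definition}[Rank \cite{CJMRS}]
A function is \emph{exactly rank-$r$} if its gradients span a subspace $H$ of dimension $r$.
\end{definition}

\begin{definition}[Approximate rank \cite{CJMRS}]
Let $0\le\eta<1$ and $\zeta>0$. We call $f$ \emph{$(\eta,\zeta)$-approximately rank-$r$} if some $r$-dimensional subspace $H$ satisfies
\begin{equation}\label{eq:approx}
\|\gr f(\theta)-\Pi_H\gr f(\theta)\|\le\eta\|\gr f(\theta)\|+\zeta\qquad\text{for all }\theta.
\end{equation}
\end{definition}

\section{Algorithm and theoretical guarantees}\label{sec:results}

\subsection{{\lrgd} algorithm}

Algorithm \ref{alg:lrgd} restates the method. As in \cite[Section 3.1]{CJMRS}, the sampled gradients are assumed to be linearly independent. Thus $\dim S=r$, and the smallest singular value $\sigma_r=\min_{\|a\|=1}\|Ga\|$ of $G$ is positive. The iterates do not depend on which orthonormal basis of $S$ is used. Producing $\theta_T$ takes $rT+pr$ oracle calls. We write $\Delta_t=f(\theta_t)-f^*$.

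\begin{algorithm}[ht]
\textbf{Require:} sample points $\theta^1,\dots,\theta^r$, starting point $\theta_0$, stepsize $\alpha$

query $g_j=\gr f(\theta^j)$ for each $j$, and form $G=[g_1/\|g_1\|,\dots,g_r/\|g_r\|]$

find an orthonormal basis $u_1,\dots,u_r$ of the column space $S$ of $G$

\For{$t=0,1,2,\dots$}{
$\grhat f(\theta_t)=\sum_{j=1}^r\partial_{u_j}f(\theta_t)\,u_j=\Pi_S\gr f(\theta_t)$

$\theta_{t+1}=\theta_t-\alpha\grhat f(\theta_t)$
}
\caption{Low-Rank Gradient Descent \cite{CJMRS}}\label{alg:lrgd}
\end{algorithm}

In the approximate case, let $\epsilon'>0$ be a lower bound on all the norms $\|g_j\|$. Our condition on the sample is
\begin{equation}\label{eq:cond}
\eta+2s\le\frac13,\qquad\text{where}\quad s=\frac{\sqrt r}{\sigma_r}\Big(\eta+\frac{\zeta}{\epsilon'}\Big).
\end{equation}
In this notation, Theorems 3.2 and 3.4 of \cite{CJMRS} assume $\eta+2\sqrt r\,s\le1/\sqrt{10}$, with the same values of $\zeta$ as below. That assumption implies \eqref{eq:cond}. Our theorems are numbered to match theirs.

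\subsection{Oracle complexity analysis for strongly convex setting}

In this subsection we take $\Delta_0>\epsilon$, since otherwise $\theta_0$ is already an $\epsilon$-minimizer.

\begin{theorem}[Exactly low-rank and strongly convex case]\label{thm:exSC}
Suppose that $f$ is exactly rank-$r$ and is $\mu$-strongly convex on $H$. With $\alpha=1/L$, {\lrgd} finds an $\epsilon$-minimizer, and
\[
\mathcal{C}_{\lrgd}\le r\big\lceil\kappa\log(\Delta_0/\epsilon)\big\rceil+pr.
\]
\end{theorem}

This is the bound of \cite{CJMRS}, where the rounding is left implicit.

\begin{theorem}[Approximately low-rank and strongly convex case]\label{thm:apSC}
Suppose that $f$ is $\mu$-strongly convex on $\R^p$, or only that \eqref{eq:PL} holds everywhere. Suppose also that $f$ is $(\eta,\zeta)$-approximately rank-$r$ with $\zeta=\sqrt{\mu\epsilon/5}$, and that \eqref{eq:cond} holds. With any $0<\alpha\le1/L$, {\lrgd} finds an $\epsilon$-minimizer, and
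\[
\mathcal{C}_{\lrgd}\le r\Big\lceil\frac{2}{\alpha\mu}\log(\Delta_0/\epsilon)\Big\rceil+pr.
\]
\end{theorem}

For strongly convex $f$ we have $\kappa\ge1$, so $16\kappa\log2>1$. At the stepsize $\alpha=1/(8L)$ used in \cite{CJMRS}, our bound is therefore at most their $16\kappa r\log(2\Delta_0/\epsilon)+pr$. Both theorems are proved in Appendix \ref{ap:SC}.

\subsection{Oracle complexity analysis for non-convex setting}

\begin{theorem}[Exactly low-rank and non-convex case]\label{thm:exNC}
Suppose that $f$ is exactly rank-$r$. With $\alpha=1/L$, {\lrgd} finds an $\epsilon$-stationary point, and
\[
\mathcal{C}_{\lrgd}\le\frac{2rL\Delta_0}{\epsilon^2}+pr.
\]
\end{theorem}

\begin{theorem}[Approximately low-rank and non-convex case]\label{thm:apNC}
Suppose that $f$ is $(\eta,\zeta)$-approximately rank-$r$ with $\zeta=\epsilon/3$, and that \eqref{eq:cond} holds. With any $0<\alpha\le1/L$, {\lrgd} finds an $\epsilon$-stationary point, and
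\[
\mathcal{C}_{\lrgd}\le\frac{4r\Delta_0}{\alpha\epsilon^2}+pr.
\]
\end{theorem}

At $\alpha=1/(8L)$ the first term is $32rL\Delta_0/\epsilon^2$, against $72rL\Delta_0/\epsilon^2$ in \cite{CJMRS}. Both theorems are proved in Appendix \ref{ap:NC}.

\textbf{Conclusion.} All four guarantees have the same cause. Until {\lrgd} reaches its target, the sampled subspace keeps at least half of the squared norm of the gradient.

\appendix
\section*{\centering Appendices}

\section{Proofs of oracle complexity analysis}\label{ap:proofs}

\subsection{Alignment and descent}

For $c>0$, call a point $\theta$ \emph{$c$-aligned} if $\|\Pi_S\gr f(\theta)\|^2\ge c\,\|\gr f(\theta)\|^2$.

\begin{lemma}[Alignment]\label{lem:align}
If $f$ is exactly rank-$r$, then every point is $1$-aligned. If \eqref{eq:approx} and \eqref{eq:cond} hold, then every $\theta$ with $\|\gr f(\theta)\|\ge3\zeta$ is $\frac12$-aligned.
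\end{lemma}

\begin{proof}
In the exact case $S\subseteq H$ and the dimensions agree, so $S=H$.

In the approximate case, let $R=I-\Pi_H$. By \eqref{eq:approx}, each column of $RG$ has norm at most $\eta+\zeta/\epsilon'$. For $x=Ga\in S$ we have $\sum_j|a_j|\le\sqrt r\,\|a\|\le\sqrt r\,\|x\|/\sigma_r$. Therefore
\begin{equation}\label{eq:cone}
\|Rx\|\le s\|x\|\qquad\text{and}\qquad\|\Pi_Hx\|\ge(1-s)\|x\|\ge\tfrac12\|x\|\qquad\text{for all }x\in S.
\end{equation}
So $\Pi_H:S\to H$ is injective, and it is onto because $\dim S=\dim H$.

Let $v=\gr f(\theta)$, and choose $x\in S$ with $\Pi_Hx=\Pi_Hv$. Then $\|x\|\le2\|v\|$ by \eqref{eq:cone}. As $\Pi_Sv$ is the point of $S$ nearest to $v$,
\[
\|v-\Pi_Sv\|\le\|v-x\|=\|Rv-Rx\|\le\eta\|v\|+\zeta+2s\|v\|\le\tfrac23\|v\|.
\]
By Pythagoras' theorem, $\|\Pi_Sv\|^2\ge\frac59\|v\|^2\ge\frac12\|v\|^2$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
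Let $0<\alpha\le1/L$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*,noitemsep]
\item Suppose that \eqref{eq:PL} holds everywhere, that $\Delta_0>\epsilon$, and that every iterate with $\Delta_t>\epsilon$ is $c$-aligned. Then $\Delta_T\le\epsilon$ for every integer $T\ge\log(\Delta_0/\epsilon)/(c\alpha\mu)$.
\item Suppose that every iterate with $\|\gr f(\theta_t)\|>\epsilon$ is $c$-aligned. Then $\|\gr f(\theta_T)\|\le\epsilon$ for some $T\le2\Delta_0/(c\alpha\epsilon^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\langle v,\Pi_Sv\rangle=\|\Pi_Sv\|^2$ for every $v$, Assumption \ref{as:smooth} gives
\begin{equation}\label{eq:descent}
\Delta_{t+1}\le\Delta_t-\Big(\alpha-\frac{L\alpha^2}{2}\Big)\|\Pi_S\gr f(\theta_t)\|^2\le\Delta_t-\frac\alpha2\|\Pi_S\gr f(\theta_t)\|^2.
\end{equation}
(a) If $\Delta_T>\epsilon$, then $\Delta_t>\epsilon$ for all $t\le T$, because $\Delta_t$ is non-increasing. For these $t$, alignment and \eqref{eq:PL} turn \eqref{eq:descent} into $\Delta_{t+1}\le(1-c\alpha\mu)\Delta_t\le e^{-c\alpha\mu}\Delta_t$. Hence $\Delta_T\le e^{-c\alpha\mu T}\Delta_0\le\epsilon$, a contradiction.

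(b) If none of $\theta_0,\dots,\theta_{T-1}$ is $\epsilon$-stationary, then alignment and \eqref{eq:descent} give $0\le\Delta_T\le\Delta_0-Tc\alpha\epsilon^2/2$. This bounds the index of the first $\epsilon$-stationary iterate.
\end{proof}

Each proof below bounds the number $T$ of iterations. The stated complexity is then $rT+pr$.

\subsection{Strongly convex setting}\label{ap:SC}

\begin{proof}[Proof of Theorem \ref{thm:exSC}]
The derivatives of $f$ along $H^\perp$ vanish, so $f(\theta)=f(\Pi_H\theta)$. It follows that $\inf_Hf=f^*$ and that $\gr f(\theta)=\Pi_H\gr f(\Pi_H\theta)=\gr f(\Pi_H\theta)$. Thus \eqref{eq:PL} holds on $H$, and therefore everywhere. By Lemma \ref{lem:align}, Lemma \ref{lem:descent}(a) applies with $c=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:apSC}]
If $\Delta_t>\epsilon$, then \eqref{eq:PL} gives $\|\gr f(\theta_t)\|^2>2\mu\epsilon=10\zeta^2>(3\zeta)^2$. By Lemma \ref{lem:align}, Lemma \ref{lem:descent}(a) applies with $c=\frac12$.
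\end{proof}

\subsection{Non-convex setting}\label{ap:NC}

\begin{proof}[Proof of Theorem \ref{thm:exNC}]
By Lemma \ref{lem:align}, Lemma \ref{lem:descent}(b) applies with $c=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:apNC}]
Here $\epsilon=3\zeta$. By Lemma \ref{lem:align}, Lemma \ref{lem:descent}(b) applies with $c=\frac12$.
\end{proof}

\section{Discussion on the hypotheses}\label{ap:discussion}

\textbf{Where low rank is needed.} If $f$ is strongly convex on all of $\R^p$, then every vector $w$ is a gradient of $f$, namely at the minimizer of $f-\langle w,\cdot\rangle$. Taking a long $w\in H^\perp$ shows that \eqref{eq:approx} can then hold everywhere only if $r=p$. This is the limiting form of the trade-off in \cite[Proposition 2.3]{CJMRS}. Our proof of Theorem \ref{thm:apSC} makes no use of this degeneracy. It needs \eqref{eq:PL} only at the iterates, and \eqref{eq:approx} only at the sample points and at the iterates that precede the first $\epsilon$-minimizer. It therefore applies unchanged, with $r<p$, to strongly convex functions that satisfy \eqref{eq:approx} at those points.

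\textbf{The factor $\sqrt r$ is needed.} Let $r\ge2$ and $\zeta=\epsilon/3$, and consider
\[
f(y,z)=\tfrac12\|y\|^2+\zeta\sin z,\qquad(y,z)\in\R^r\times\R.
\]
This function is bounded below, $\max(1,\zeta)$-smooth, and $(0,\zeta)$-approximately rank-$r$ with $H=\R^r\times\{0\}$. Let $e_1,\dots,e_r$ be the standard basis of $\R^r$ and $\mathbf 1$ its sum. Sample at $\theta^j=(y^j,0)$, where $y^j=\zeta\sqrt r\,(e_j-\mathbf 1/r)$. The gradients $g_j=(y^j,\zeta)$ are pairwise orthogonal and have norm $\zeta\sqrt r$. Thus $\sigma_r=1$, and the choice $\epsilon'=\zeta\sqrt r$ gives $s=1$.

At $\theta_0=(\epsilon\mathbf 1,\pi/2)$ the gradient is $(\epsilon\mathbf 1,0)$. It has norm greater than $\epsilon$ and is orthogonal to every $g_j$, so {\lrgd} never moves and never finds an $\epsilon$-stationary point. Theorem \ref{thm:apNC} would therefore be false for large $r$ if the factor $\sqrt r$ in \eqref{eq:cond} were replaced by any $o(\sqrt r)$.

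\begin{thebibliography}{99}

\bibitem{CJMRS}
R.~Cosson, A.~Jadbabaie, A.~Makur, A.~Reisizadeh, and D.~Shah.
Gradient descent for low-rank functions. arXiv:2206.08257, 2022.

\bibitem{CDC}
R.~Cosson, A.~Jadbabaie, A.~Makur, A.~Reisizadeh, and D.~Shah.
Gradient descent with low-rank objective functions.
In \emph{Proceedings of the 62nd IEEE Conference on Decision and Control}, 2023.

\bibitem{OJCS}
R.~Cosson, A.~Jadbabaie, A.~Makur, A.~Reisizadeh, and D.~Shah.
Low-rank gradient descent. \emph{IEEE Open Journal of Control Systems}, 2, 2023.

\bibitem{CLMO}
C.~Cartis, X.~Liang, E.~Massart, and A.~Otemissov.
Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825, 2024.

\bibitem{Kato}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

\bibitem{Wedin}
P.-\AA.~Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111, 1972.

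\bibitem{CCFM}
Y.~Chen, Y.~Chi, J.~Fan, and C.~Ma.
Spectral methods for data science: A statistical perspective. arXiv:2012.08496, 2020.

\bibitem{CR}
C.~Cartis and L.~Roberts.
Scalable subspace methods for derivative-free nonlinear least-squares optimization. arXiv:2102.12016, 2021.

\bibitem{Men}
M.~Menickelly. Augmenting subspace optimization methods with linear bandits. arXiv:2412.14278, 2024.

\bibitem{Polyak}
B.~T.~Polyak. Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\bibitem{KNS}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. arXiv:1608.04636, 2016.

\end{thebibliography}

\end{document}
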